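\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vh}{\mathbf h}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erfcx}{erfcx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Optimally perturbed amplitude flow for phase retrieval\\ from arbitrary measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Sun, Wang and Xu smoothed the amplitude loss of phase retrieval by a perturbation proportional to the data, and proved that gradient descent converges from a spectral initial point for Gaussian measurements. We find the perturbation with the best worst-case landscape. It needs no randomness in the measurements, no designed initial point and no lifting. For \emph{every} matrix $A\in\HH^{m\times n}$ ($\HH=\R$ or $\C$) and all data $\vb=|A\vx|$, each second-order critical point $\vz\in\HH^n$ of an explicit smooth loss satisfies $\||A\vz|-\vb\|^2\le(1-\gamma^2)\|\vb\|^2$, where $\gamma^2=2/\pi$ over $\R$ and $\gamma^2=\pi/4$ over $\C$. This equals the guarantee of semidefinite relaxation with Gaussian rounding, and it is NP-hard to improve. The construction, which solves a Stein equation, attains the NP-hardness threshold for a general class of misfits. For the amplitude misfit, no other smooth loss attains it, apart from rescalings. The same loss gives a point correlated with $\vx$ whenever the condition number of $\vx\mapsto|A\vx|$ is below $(1-\gamma)^{-1/2}$, a bound that no smooth loss can raise. It recovers every signal exactly when the condition number is near its minimum, and hence from $\mathcal O(n)$ Gaussian measurements.
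\end{abstract}

\section{Introduction}

\subsection{Problem Setup and Related Work}

\IEEEPARstart{P}{hase} retrieval asks for a vector $\vx\in\HH^n$, with $\HH=\R$ or $\C$, given the magnitudes
\[
b_j=|\va_j^*\vx|,\qquad j=1,\dots,m .
\]
We write $\vb=|A\vx|$, where $A$ has rows $\va_j^*$. The standard measure of how well a candidate $\vz$ explains the data is the \textbf{amplitude misfit}
\begin{equation}\label{amp}
\||A\vz|-\vb\|^2=\sum_{j=1}^m\big(|\va_j^*\vz|-b_j\big)^2 .
\end{equation}

Convex methods such as PhaseLift \cite{CSV} and PhaseCut \cite{WdM} replace the unknown vector by a positive semidefinite matrix. They are expensive, but they come with a guarantee for every $A$. Let $g$ be a standard Gaussian variable in $\HH$, and put
\[
\gamma=\E|g|=\sqrt{2/\pi}\quad(\HH=\R),\qquad \gamma=\sqrt\pi/2\quad(\HH=\C).
\]
If $X\succeq0$ solves $\va_j^*X\va_j=b_j^2$ for all $j$, then a Gaussian vector with covariance $\gamma^2X$ has expected misfit $(1-\gamma^2)\|\vb\|^2$. The constants $2/\pi$ and $\pi/4$ are those of the little Grothendieck problem \cite{Nesterov,SZY}. Bri\"et, Regev and Saket \cite{BRS} proved that improving them in that problem is NP-hard.

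Non-convex methods work in $\HH^n$. Wirtinger flow \cite{WF} descends a quartic loss, and amplitude flow \cite{RWF,TAF} descends \eqref{amp}. Gao, Sun, Wang and Xu \cite{PAF} introduced the \textbf{perturbed amplitude flow} (PAF), which descends
\begin{equation}\label{paf}
\sum_{j=1}^m\Big(\sqrt{|\va_j^*\vz|^2+\epsilon_j^2}-\sqrt{b_j^2+\epsilon_j^2}\Big)^2,\qquad \epsilon_j=\sqrt\alpha\,b_j .
\end{equation}
Because $\epsilon_j$ is proportional to $b_j$, this loss has a bounded Hessian. They proved linear convergence for $0.37\le\alpha\le29$, given $\mathcal O(n)$ Gaussian measurements and a spectral initial point. For Gaussian measurements, spurious local minimizers have been excluded for the quartic loss \cite{SQW} and, over $\R$, for several smoothed amplitude losses \cite{SAF,PAM}.

Much less is known without a random model. Yonel and Yazici \cite{YY} give a deterministic sufficient condition for Wirtinger flow with spectral initialization. The closest work to ours is by McRae \cite{McRae}. He replaces $\vz$ in \eqref{amp} by a matrix with $p$ columns and bounds the misfit of second-order critical points for arbitrary $A$. His inequality gives $\|\vb\|^2/(dp-1)$, where $d=\dim_\R\HH$. Mei et al.\ \cite{MMMO} prove a bound of this type for MaxCut. These bounds become useful through overparametrization, and for $p=1$ the real amplitude loss has no nontrivial guarantee at all. Indeed, take the rows $(1,\delta)$, $(1,-\delta)$, $(0,1)$ and $\vx=(1,0)$. Then $(0,2\delta/(1+2\delta^2))$ is a strict local minimizer of \eqref{amp}, with misfit $\|\vb\|^2/(1+2\delta^2)$.

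This leaves two questions. Is there a best way to perturb the amplitude loss? Can gradient descent in $\HH^n$ match semidefinite relaxation when nothing is assumed about $A$?

\subsection{Our Contribution: The Optimally Perturbed Amplitude Flow (OPAF)}

Both questions have a positive answer. We keep the principle of \cite{PAF} that the $j$th measurement is perturbed in proportion to $b_j$. We take the perturbation to be Gaussian and integrate over its strength:
\begin{equation}\label{model}
F_*(\vz)=\sum_{j=1}^m\bigg\{\frac{|\va_j^*\vz|^2-\gamma^2b_j^2}{2}
-2b_j\int_0^1\Big(\E\big|\rho\,\va_j^*\vz+\gamma\sqrt{1-\rho^2}\,b_jg\big|-\gamma^2b_j\Big)\frac{d\rho}{\rho}\bigg\}.
\end{equation}
We call gradient descent on $F_*$ the \emph{optimally perturbed amplitude flow} (OPAF). The gradient has the closed form \eqref{iteration}, so a step costs one product with $A$ and one with $A^*$. The global minimizers are the solutions of $|A\vz|=\vb$ multiplied by a known constant. We prove the following for both fields.

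\begin{enumerate}
\item For every $A$ and $\vx$, all second-order critical points of $F_*$ have misfit at most $(1-\gamma^2)\|\vb\|^2$, and the bound is stable under noise. The same construction applies to a general class of misfits (Theorem~\ref{main}).
\item OPAF converges to such a point from almost every starting point. With small random kicks, gradient descent approaches the bound in polynomially many steps (Theorem~\ref{descent}).
\item For each misfit in the class, beating the bound is NP-hard, even if the equations have an exact solution (Theorem~\ref{hard}).
\item Up to rescaling, $F_*$ is the only smooth loss with this guarantee. In particular, \eqref{paf} misses it for every $\alpha>0$ (Theorem~\ref{unique}).
\item OPAF finds a point correlated with $\vx$ below an explicit condition number, which is sharp among smooth losses. It finds $\vx$ itself when the condition number is nearly minimal (Theorems~\ref{recovery} and~\ref{unique}).
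\end{enumerate}

Thus, in the worst-case misfit that it guarantees, a gradient method in the original $n$ unknowns is as good as any polynomial-time algorithm.

The idea is to test the gradient in the direction $\vz$ and the Hessian in the direction $\vx$. The vector $\vx$ is unknown, but the second test involves only the known numbers $|\va_j^*\vx|^2$. Together, the two tests apply the Ornstein--Uhlenbeck operator to each term of the loss. We therefore obtain the loss by inverting this operator on the misfit. The inversion is the Stein equation of normal approximation \cite{Stein,Barbour}. Descending an auxiliary function to improve local optima is known in combinatorial optimization as non-oblivious local search \cite{KMSV,FW}. The hardness proof adapts \cite{BRS}, which essentially contains the case of the amplitude misfit.

\subsection{Notations}

We identify $\HH$ with $\R^d$, $d\in\{1,2\}$. Gradients and Hessians are real ones, taken for the inner product $\langle\vy,\vz\rangle=\mathrm{Re}(\vy^*\vz)$. A point $\vz$ is \emph{second-order critical} for $F$ if $\nabla F(\vz)=0$ and $\nabla^2F(\vz)\succeq0$. Every local minimizer is such a point. The variables $g,g_1,g_2,g_3$ are independent standard Gaussians in $\HH$, with $\E|g|^2=1$. A radial function on $\HH$ and its profile on $[0,\infty)$ share one symbol, and primes denote radial derivatives. Moduli and squares of vectors are taken entrywise. The constant $C$ may change from line to line.

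Let $\dist(\vz,\vx)=\min_{|c|=1}\|\vz-c\vx\|$, and let $L_A$ be the largest constant such that
\[
\||A\vz|-|A\vx|\|\ge L_A\dist(\vz,\vx)\quad\text{for all }\vz,\vx .
\]
The \emph{condition number} is $\beta_A=\|A\|/L_A$. Put
\[
\beta_0=(1-\gamma^2)^{-1/2},\qquad \beta_*=(1-\gamma)^{-1/2}.
\]
These are about $1.659$ and $2.224$ over $\R$, and $2.159$ and $2.965$ over $\C$. Xia, Xu and Xu \cite{XXX} proved that $\beta_A\ge\beta_0$ for $n\geq 2$. They also proved that a standard Gaussian matrix with $m\ge C_\varepsilon n$ rows has $\beta_A\le\beta_0+\varepsilon$ with high probability.

\section{Optimally Perturbed Amplitude Flow Algorithm}\label{sec:alg}

\subsection{The Loss Function}

A \emph{misfit profile} is a function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(1)=0$ and
\[
\psi(r)=\kappa r^2+\psi_0(r),\qquad \kappa>0,\quad\psi_0\text{ Lipschitz}.
\]
It defines the misfit
\[
M(\vz)=\sum_{j=1}^m b_j^2\,\psi\big(|\va_j^*\vz|/b_j\big),
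\]
where a term with $b_j=0$ means $\kappa|\va_j^*\vz|^2$. The profile $(r-1)^2$ gives \eqref{amp}, and $|r^2-1|$ gives the robust misfit $\||A\vz|^2-\vb^2\|_1$. The function \eqref{paf} is a third example. Define
\[
\tau=\min_{s\ge0}\E\,\psi(s|g|).
\]
If $s=0$ is a minimizer, then $M(\mathbf 0)=\tau\|\vb\|^2$ and no algorithm is needed to reach this value. Otherwise fix a minimizer $\sigma>0$ and set
\begin{equation}\label{transform}
\varphi(w)=\int_0^1\Big(\E\,\psi\big(|\rho w+\sigma\sqrt{1-\rho^2}\,g|\big)-\tau\Big)\frac{d\rho}{\rho},\qquad w\in\HH .
\end{equation}
The loss that we descend is
\[
F(\vz)=\sum_{j=1}^m\ell_j(\va_j^*\vz),\qquad
\ell_j(v)=\begin{cases}b_j^2\,\varphi(v/b_j),&b_j>0,\\ \kappa|v|^2/2,&b_j=0.\end{cases}
\]
For $s>0$ let $\LL_s=(s^2/d)\Delta-w\cdot\nabla$. This is the Ornstein--Uhlenbeck operator on $\HH$ whose stationary law is that of $sg$. The next two lemmas are proved in Section~\ref{sec:proofs}.

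\begin{lemma}\label{stein}
The function $\varphi$ is radial and $C^2$, and
\begin{equation}\label{steineq}
\LL_\sigma\varphi=\tau-\psi .
\end{equation}
The map $w\mapsto\nabla\varphi(w)-\kappa w$ is bounded. The Hessian $\nabla^2\varphi$ is Lipschitz, and $\Lambda:=\sup\|\nabla^2\varphi\|$ satisfies $\kappa\le\Lambda<\infty$.
\end{lemma}

For $\psi(r)=(r-1)^2$ we have $\sigma=\gamma$, $\tau=1-\gamma^2$ and $F=F_*$. In this case we write $\varphi_*$ for $\varphi$. Let $\erfcx(s)=e^{s^2}\mathrm{erfc}(s)$.

\begin{lemma}\label{explicit}
We have $\varphi_*'(r)=r-2\chi(r/\gamma)$, where
\[
\chi(s)=1-\erfcx(s/\sqrt2)\quad(\HH=\R),\qquad
\chi(s)=1-\gamma\,\frac{1-\erfcx(s)}{s}\quad(\HH=\C).
\]
Moreover $0\le\chi\le1$, $\Lambda=1$, $\varphi_*''(0)=-1$, and $r\varphi_*''(r)>\varphi_*'(r)$ for $r>0$. The derivative $\varphi_*'$ has a single positive zero $r_*$. It is the unique minimizer of the profile, and $\varphi_*''(r_*)>0$.
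\end{lemma}

Numerically, $r_*\approx1.16$ over $\R$ and $r_*\approx1.10$ over $\C$. If $\vb=|A\vx|$, the global minimizers of $F_*$ are exactly the solutions of $|A\vz|=r_*\vb$. We can now state and prove the main theorem.

\begin{theorem}\label{main}
Let $A\in\HH^{m\times n}$, $\vb\in[0,\infty)^m$ and $\vx\in\HH^n$ be arbitrary. Every second-order critical point $\vz$ of $F$ satisfies
\[
M(\vz)\le\tau\|\vb\|^2+\sigma^2\Lambda\,\big\||A\vx|^2-\vb^2\big\|_1 .
\]
In particular, every second-order critical point of $F_*$ satisfies
\begin{equation}\label{mainamp}
\||A\vz|-\vb\|^2\le(1-\gamma^2)\|\vb\|^2+\gamma^2\big\||A\vx|^2-\vb^2\big\|_1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For any $\vz$, put $v_j=\va_j^*\vz$ and $u_j=\va_j^*\vx$. Equation \eqref{steineq} gives
\[
\frac{\sigma^2b_j^2}{d}\Delta\ell_j(v_j)-v_j\cdot\nabla\ell_j(v_j)=\tau b_j^2-b_j^2\psi(|v_j|/b_j).
\]
When $b_j=0$, both sides equal $-\kappa|v_j|^2$. Let $Q(\vz)$ be the average of $\nabla^2F(\vz)[c\vx,c\vx]$ over $c\in\{1\}$ if $\HH=\R$, and over $c\in\{1,i\}$ if $\HH=\C$. The vectors $cu_j$ are orthogonal in $\R^d$ and have length $|u_j|$. Hence
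\[
Q(\vz)=\frac1d\sum_j|u_j|^2\Delta\ell_j(v_j).
\]
Summing over $j$, we obtain the identity
\begin{equation}\label{identity}
M(\vz)=\tau\|\vb\|^2+\langle\nabla F(\vz),\vz\rangle-\sigma^2Q(\vz)
+\frac{\sigma^2}{d}\sum_j\big(|u_j|^2-b_j^2\big)\Delta\ell_j(v_j).
\end{equation}
At a second-order critical point, $\nabla F(\vz)=0$ and $Q(\vz)\ge0$. Finally, $|\Delta\ell_j|\le d\Lambda$.
\end{IEEEproof}

\subsection{Gradient Descent Iteration}

By Lemma~\ref{explicit}, the OPAF iteration is
\begin{equation}\label{iteration}
\vz_{k+1}=\vz_k-\mu\sum_{j=1}^m\bigg(1-\frac{2b_j}{|\va_j^*\vz_k|}\,\chi\Big(\frac{|\va_j^*\vz_k|}{\gamma b_j}\Big)\bigg)\va_j\va_j^*\vz_k .
\end{equation}
The weight in parentheses lies in $[-1,1]$. It is read as $1$ if $b_j=0$, and as $-1$ if $b_j>0=\va_j^*\vz_k$.

To count steps we use a result of Jin et al.\ \cite[Theorem 3]{Jin}. Their method is gradient descent with an occasional small random kick when the gradient is small. Suppose that $f$ on $\R^N$ has a $\Lambda$-Lipschitz gradient and a $B$-Lipschitz Hessian, that $f(\vz_0)-\inf f\le D$, and that $\varepsilon\le\Lambda^2/B$. With probability at least $1-\delta$, the method returns a point with
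\[
\|\nabla f\|\le\varepsilon,\qquad\nabla^2f\succeq-\sqrt{B\varepsilon}\,I
\]
after $\mathcal O\big(\Lambda D\varepsilon^{-2}\log^4(N\Lambda D/(\varepsilon^2\delta))\big)$ steps.

\begin{theorem}\label{descent}
\begin{enumerate}
\item[(a)] Let $A\neq0$ and $\vb\ge0$ be arbitrary, and let $0<\mu<\|A\|^{-2}$. For Lebesgue-almost every $\vz_0$, the iteration \eqref{iteration} converges to a second-order critical point of $F_*$. Its limit therefore satisfies \eqref{mainamp}.
\item[(b)] Fix a misfit profile. Let $\vb=|A\vx|$ with $\|\vb\|=1$, and choose coordinates on the range of $A$ so that $A^*A=I$. For small $\eta>0$, form the loss $F$ with $\tilde b_j=(b_j^2+\eta^2/m)^{1/2}$ in place of $b_j$. Started at $\mathbf 0$, the method of \cite{Jin} returns a point with $M(\vz)\le\tau+C\eta$ after $\mathcal O\big(m\eta^{-6}\log^4(m/(\eta\delta))\big)$ steps, with probability at least $1-\delta$. The constants depend only on $\psi$.
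\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The function $F_*$ is $C^2$ with $\|\nabla^2F_*\|\le\|A\|^2$. So each step lowers it by at least $\mu\|\nabla F_*\|^2/2$. It tends to infinity with $\|A\vz\|$, and the component of $\vz_k$ in $\ker A$ never changes. Hence the iterates are bounded.

The profile of $\varphi_*$ extends to an entire function of $r$. Thus $F_*$ is subanalytic and has the Kurdyka--\L ojasiewicz property \cite{BDL}. For such a function, a bounded gradient sequence with this step size converges to a critical point \cite{ABS}. For a $C^2$ function and a step size below the reciprocal of the Hessian bound, the starting points whose limit has a negative Hessian eigenvalue form a null set \cite{Lee}.

(b) Here $\|\vx\|=1$, $\|\va_j\|\le1$ and $\tilde b_j\ge\eta/\sqrt m$. By Lemma~\ref{stein}, the gradient of $F$ is $\Lambda$-Lipschitz, its Hessian is $B$-Lipschitz with $B=C\sqrt m/\eta$, and $F(\mathbf 0)-\inf F\le C$. Take $\varepsilon=\eta^2/B$. This gives the stated number of steps, and the output satisfies $\|\nabla F(\vz)\|\le\eta$ and $Q(\vz)\ge-\eta$.

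Since $\langle\nabla F(\vz),\vz\rangle\ge\kappa\|\vz\|^2-C\|\vz\|$, we also have $\|\vz\|\le C$. Apply \eqref{identity} to the data $\tilde\vb$, for which $\|\tilde\vb^2-\vb^2\|_1=\eta^2$. It shows that the misfit with respect to $\tilde\vb$ is at most $\tau+C\eta$.

The derivative of $b\mapsto b^2\psi_0(|v|/b)$ is at most $C(b+|v|)$ in modulus, and $\|\tilde\vb-\vb\|\le\eta$. By Cauchy--Schwarz, replacing $\tilde\vb$ by $\vb$ changes the misfit by at most $C\eta$.
\end{IEEEproof}

\subsection{Recovery of the Signal}

For an arbitrary matrix the data need not determine $\vx$, so recovery requires an assumption. We use only the condition number. The following lemma is proved in Section~\ref{sec:proofs}. Its second part is a curvature condition of the kind used in \cite{WF,PAF}.

\begin{lemma}\label{curvature}
There are $\beta_1>\beta_0$ and $c_0>0$, depending only on $\HH$, with the following property. Let $n\ge3$, $\|A\|=\|\vx\|=1$, $\beta_A\le\beta_1$ and $\vb=|A\vx|$.
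\begin{enumerate}
\item[(a)] Every second-order critical point of $F_*$ satisfies $\dist(\vz,r_*\vx)\le c_0$.
\item[(b)] If $\vh=\vz-r_*\vx$ and $\|\vh\|=\dist(\vz,r_*\vx)\le c_0$, then $\langle\nabla F_*(\vz),\vh\rangle\ge c_0\|\vh\|^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{recovery}
Let $\vb=|A\vx|$ with $\vx\ne\mathbf 0$.
\begin{enumerate}
\item[(a)] If $\beta_A<\beta_*$, every second-order critical point $\vz$ of $F_*$ is nonzero and satisfies
\[
|\vx^*\vz|\ge\big(1-\beta_A^2/\beta_*^2\big)\|\vx\|\|\vz\| .
\]
\item[(b)] If $n\ge3$ and $\beta_A\le\beta_1$, the second-order critical points are exactly $cr_*\vx$ with $|c|=1$. For $0<\mu<\|A\|^{-2}$ and almost every $\vz_0$, the error $\dist(\vz_k/r_*,\vx)$ tends to zero. It eventually does so at a linear rate that depends only on $\mu\|A\|^2$ and $\HH$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Inequality \eqref{mainamp} says that $2\langle|A\vz|,\vb\rangle\ge\|A\vz\|^2+\gamma^2\|\vb\|^2$. In particular $\vz\ne\mathbf 0$. With $S=\|\vz\|^2+\gamma^2\|\vx\|^2$, it follows that
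\[
L_A^2\big(S-2\gamma|\vx^*\vz|\big)\le\||A\vz|-\gamma\vb\|^2
\le(1-\gamma)\big(\|A\vz\|^2+\gamma^2\|\vb\|^2\big)\le(1-\gamma)\|A\|^2S .
\]
Hence $2\gamma|\vx^*\vz|\ge(1-\beta_A^2/\beta_*^2)S$. Now use $S\ge2\gamma\|\vx\|\|\vz\|$.

(b) Rescale so that $\|A\|=\|\vx\|=1$. The first claim follows from Lemma~\ref{curvature} after aligning the phase of $\vx$. Convergence then follows from Theorem~\ref{descent}(a).

In the region of Lemma~\ref{curvature}(b) we have $\|\nabla F_*(\vz)\|\ge c_0\|\vh\|$. Integration along the segment from $r_*\vx$ to $\vz$ gives
\[
c_0\|\vh\|^2/2\le F_*(\vz)-\min F_*\le\|\vh\|^2/2 .
\]
Each step in this region therefore multiplies $F_*-\min F_*$ by at most $1-\mu c_0^2$.
\end{IEEEproof}

\begin{remark}
By \cite{XXX}, part (b) holds with high probability for $m\ge Cn$ Gaussian measurements, simultaneously for all signals. This is the setting of \cite{PAF}, now without the spectral step. Our proof of Lemma~\ref{curvature} uses compactness and gives no numerical value for $\beta_1$. For $\beta_1<\beta_A<\beta_*$ we claim only the correlation in (a).
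\end{remark}

\section{Optimality}

\subsection{Optimality Among Algorithms}

\begin{theorem}\label{hard}
Fix $\HH$, a misfit profile $\psi$ and $0<\varepsilon<\tau$. Given $\vb=(1,\dots,1)$ and a matrix $A$ whose entries have rational real and imaginary parts, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $|A\vx|=\vb$ for some $\vx$;
\item[(ii)] $M(\vz)\ge(\tau-\varepsilon)\|\vb\|^2$ for all $\vz$.
\end{enumerate}
\end{theorem}

We use the Smooth Label Cover theorem of \cite{GRSW}, in the form stated in \cite{BRS}. An instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[N]\to[k]$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $l:V\to[N]$ satisfies $e=\{u,v\}$ if $\pi_{eu}(l(u))=\pi_{ev}(l(v))$. For all $\zeta,\eta>0$ there are $N$, $k$ and $t$, with $t$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. This remains true for instances with three further properties:
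\begin{itemize}
\item For each $v$ and $i\ne i'$, at most a fraction $\eta$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
\item Every fiber of every $\pi_{ev}$ has at most $t$ elements.
\item Every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem~\ref{hard}]
Let $\mathcal U=\{\pm1\}$ if $\HH=\R$, and $\mathcal U=\{\pm1,\pm i\}$ if $\HH=\C$. Consider the space of families $(\vy_v)_{v\in V}$, $\vy_v\in\HH^N$, that satisfy
\begin{equation}\label{fold}
\sum_{i\in\pi_{eu}^{-1}(j)}y_{u,i}=\sum_{i\in\pi_{ev}^{-1}(j)}y_{v,i}\qquad\text{for all }e=\{u,v\}\in E,\ j\in[k].
\end{equation}
Compute a rational basis of this space. If the space is zero, the instance is unsatisfiable and we may output $A=0$. Otherwise let $A$ be the matrix, in this basis, of the linear forms $\xi\cdot\vy_v=\sum_i\xi_iy_{v,i}$ for $v\in V$ and $\xi\in\mathcal U^N$. Since $N$ is constant, this takes polynomial time. If $l$ is a satisfying labeling, let $\vy_v$ be the $l(v)$th coordinate vector. This family obeys \eqref{fold} and gives case (i).

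Call $\vy\in\HH^N$ \emph{good} if $\E_\xi\,\psi(|\xi\cdot\vy|)<\tau-\varepsilon/2$, where $\xi$ is uniform on $\mathcal U^N$. We claim that there are $R,\theta>0$, independent of $N$, such that every good vector satisfies
\[
\|\vy\|\le R,\qquad\|\vy\|_\infty\ge\theta .
\]
We have $\E|\xi\cdot\vy|^4\le3\|\vy\|^4$. By the Paley--Zygmund inequality, $|\xi\cdot\vy|\ge\|\vy\|/2$ with probability at least $3/16$. Since $\psi\ge0$ and $\psi(r)\to\infty$, this gives $R$.

If no $\theta$ existed, there would be good vectors with $\|\vy\|_\infty\to0$ and $\|\vy\|\to s\le R$. By the central limit theorem, $\xi\cdot\vy$ would converge in law to $sg$. Fatou's lemma would then give $\E\psi(s|g|)\le\tau-\varepsilon/2$, contrary to the definition of $\tau$. This proves the claim.

Choose the parameters in the following order:
\[
\delta=\frac{\varepsilon}{2\tau},\qquad
\zeta=\frac{\delta^2}{4}\Big(\frac{\theta}{2R}\Big)^4,\qquad t=t(\zeta),\qquad
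\eta=\frac{\delta^2}{4}\Big(\frac{\theta}{4tR}\Big)^4 .
\]
Suppose that (ii) fails for some family $(\vy_v)$. Since $\psi\ge0$, the vector $\vy_v$ is good for at least $\delta|V|$ vertices, which we also call good. For these vertices put
\[
S_v=\{i:|y_{v,i}|\ge\theta/(4t)\},\qquad T_v=\{i:|y_{v,i}|\ge\theta/2\}.
\]
Then $|S_v|\le(4tR/\theta)^2$ and $1\le|T_v|\le(2R/\theta)^2$.

At least a fraction $\delta^2/2$ of the edges join two good vertices. At most a fraction $\eta(4tR/\theta)^4=\delta^2/4$ of the edges $e$ have a good endpoint $v$ for which $\pi_{ev}$ is not injective on $S_v$. So at least a fraction $\delta^2/4$ of the edges join two good vertices and have both maps injective on these sets.

Take such an edge $e=\{u,v\}$. Choose $i$ with $|y_{u,i}|\ge\theta$, and let $j=\pi_{eu}(i)$. The other entries in this fiber lie outside $S_u$. So the left side of \eqref{fold} has modulus at least $3\theta/4$. On the right side, at most one index lies in $S_v$, and the indices outside $S_v$ contribute at most $\theta/4$. Hence $\pi_{ev}^{-1}(j)$ meets $T_v$.

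Now label each good vertex $v$ by an independent uniform element of $T_v$. Each of these edges is satisfied with probability at least $(\theta/2R)^4$. Some labeling therefore satisfies at least a fraction $\zeta$ of all edges. Consequently, instances with no such labeling give case (ii).
\end{IEEEproof}

\subsection{Optimality Among Loss Functions}

To rule out other losses it is enough to use the data $\vb=(1,\dots,1)$. On these data, any loss of the form $\sum_j\ell(|\va_j^*\vz|,b_j)$ becomes $\sum_j\phi(\va_j^*\vz)$ with $\phi$ radial. We call the loss \emph{smooth} if $\phi$ is $C^2$ on $\HH$, has polynomially bounded second derivatives, and tends to infinity at infinity. We compare losses through $\phi$.

\begin{theorem}\label{unique}
Let $\phi$ define a smooth loss.
\begin{enumerate}
\item[(a)] For every $\beta>\beta_*$ there are $A\in\HH^{m\times2}$ and $\vx$, with $\beta_A<\beta$ and $|A\vx|=\vb=(1,\dots,1)$, such that the loss has a second-order critical point $\vz$ with $\vx^*\vz=0$.
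\item[(b)] Suppose that $\phi$ is not of the form $c_1\varphi_*(c_2w)+c_3$ with $c_1,c_2>0$. Then such an example exists with
\[
\beta_A<\beta_*\qquad\text{and}\qquad\min_{t\ge0}\|t|A\vz|-\vb\|^2>(1-\gamma^2)\|\vb\|^2 .
\]
\end{enumerate}
If $\phi''(0)<0$, the point $\vz$ can be taken to be a nonzero local minimizer.
\end{theorem}

The right side of \eqref{steineq} for $\varphi_*$ is not differentiable at $0$, so $\varphi_*$ is not $C^3$. Part (b) therefore applies to the quartic loss and to \eqref{paf} for every $\alpha>0$.

\begin{IEEEproof}
Let $W$ be uniform on a list $W_1,\dots,W_m\in\HH$, not all zero. Assume that its law is invariant under multiplication by the set $\mathcal U$ defined above. Put $\widehat W=W/(\E|W|^2)^{1/2}$. Take the rows $(1,\widehat W_j)$ and $\vx=(1,0)$, so that $A^*A=mI$. Define
\[
\omega(W)=\max\ \E\,|p_1+p_2\widehat W|\,|p_1'+p_2'\widehat W| ,
\]
where the maximum is over orthonormal pairs $p,p'\in\HH^2$. The constant $L_A$ is attained on a pair of orthogonal vectors \cite[Theorem 1.1]{AAFG}. Hence
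\begin{equation}\label{betaomega}
\beta_A^{-2}\ge1-\omega(W).
\end{equation}
For a point $\vz$ on the second coordinate axis,
\begin{equation}\label{misomega}
\min_{t\geq0}\|t|A\vz|-\vb\|^2\ge\big(1-(\E|\widehat W|)^2\big)\|\vb\|^2\ge\big(1-\omega(W)^2\big)\|\vb\|^2 .
\end{equation}

\emph{Step 1: perturbing the Gaussian law.} Let $\nu$ be a finitely supported probability measure on $[0,\infty)$. Let $W_\varepsilon$ have a uniform sign or phase, and an independent modulus with law $(1-\varepsilon)\,\mathrm{law}(|g|)+\varepsilon\nu$. Define $\omega(W_\varepsilon)$ by the same formula. Lemma~\ref{pair} gives $\omega(W_\varepsilon)\to\omega(g)=\gamma$ as $\varepsilon\to0$. Put
\[
q(r)=r-\gamma(1+r^2)/2 .
\]
We claim that
\begin{equation}\label{drop}
\int q\,d\nu<0\quad\Longrightarrow\quad\omega(W_\varepsilon)<\gamma\ \text{ for all small }\varepsilon>0 .
\end{equation}
The expectation in the definition of $\omega(W_\varepsilon)$ has an $\varepsilon$-derivative that is jointly continuous in $(\varepsilon,p,p')$. This is seen by differentiating the rescaled Gaussian density; the contribution of $\nu$ is $\varepsilon$ times a continuous function, which is all that is needed at first order. Thus the expectation equals its value at $\varepsilon=0$, plus $\varepsilon$ times a continuous function of $(p,p')$, plus a uniform $o(\varepsilon)$.

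By Lemma~\ref{pair}, the only maximizers at $\varepsilon=0$ are the coordinate pairs, up to phases. For these pairs the expectation is
\[
\E|\widehat W_\varepsilon|=\gamma+\varepsilon\int q\,d\nu+\mathcal O(\varepsilon^2).
\]
So the first-order term is negative near these pairs. Away from them, the expectation stays below $\gamma$ by compactness. This proves \eqref{drop}.

To pass to a finite list, draw independent copies of $W_\varepsilon$ and include their multiples by $\mathcal U$. By the uniform law of large numbers, all expectations used here converge uniformly on compact parameter sets. Every strict inequality below therefore persists for some finite list.

If $\phi''(0)\ge0$, then $\vz=\mathbf 0$ is second-order critical for every instance. Taking $\nu$ to be the point mass at $0$ proves both parts. From now on assume that $\phi''(0)<0$.

\emph{Step 2: creating a local minimizer.} The function $f(s)=\E\phi(sg)$ is real-analytic for $s>0$, tends to infinity, and lies below $f(0)$ for small $s$. So it has an isolated minimizer $s_0>0$. Put
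\[
k(r)=(\LL_{s_0}\phi)(s_0r).
\]
Suppose that $\int k\,d\nu>0$. Choose a compact interval $I\subset(0,\infty)$ around $s_0$ such that $f>f(s_0)$ at both endpoints and $\int(\LL_s\phi)(sr)\,d\nu(r)>0$ for all $s\in I$.

Gaussian integration by parts gives $\E(\LL_s\phi)(sg)=0$. For small $\varepsilon>0$, the variable $W=W_\varepsilon$ therefore has two properties. First, $\E\phi(sW)$ is larger at the endpoints of $I$ than at $s_0$. Second, $\E(\LL_s\phi)(sW)>0$ for all $s\in I$. Pass to a finite list with the same properties.

Let $s_1$ minimize $\E\phi(sW)$ on $I$. It is an interior point, so $\E[s_1W\cdot\nabla\phi(s_1W)]=0$. The second property now gives $\E\Delta\phi(s_1W)>0$.

Up to positive rescalings of the loss and of the second coordinate, the loss is $\Phi(a,s)=\E\phi(a+sW)$. The symmetry under $\mathcal U$ implies that $\nabla_a\Phi(0,s)=0$ for all $s$. It also implies that $\nabla_a^2\Phi(0,s_1)$ is a multiple of the identity, and we have just shown that its trace is positive. Thus, near $(0,s_1)$,
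\[
\Phi(a,s)\ge\Phi(0,s)=\Phi(0,|s|)\ge\Phi(0,s_1).
\]
This is a nonzero local minimizer orthogonal to $\vx$.

\emph{Step 3: choosing $\nu$.} A radial $C^2$ solution of $\LL_sh=0$ is constant, because $r^{d-1}e^{-dr^2/(2s^2)}h'(r)$ is constant and vanishes at $0$. So $k\not\equiv0$. Since $\E k(|g|)=0$, the function $k$ is positive somewhere. Taking $\nu$ to be a point mass there proves (a), by Step 2 and \eqref{betaomega}.

If some $\nu$ has $\int k\,d\nu>0>\int q\,d\nu$, then Step 2 and \eqref{betaomega}--\eqref{drop} give the example in (b). Otherwise, the convex hull of the curve $r\mapsto(k(r),q(r))$ misses the open quadrant $(0,\infty)\times(-\infty,0)$. By separation there are $\lambda_1,\lambda_2\ge0$, not both zero, with $\lambda_2q-\lambda_1k\ge0$ everywhere.

Both $q$ and $k$ are continuous and have mean zero under the law of $|g|$. Hence $\lambda_2q=\lambda_1k$. Neither function vanishes identically, so $k=\lambda q$ for some $\lambda>0$. On the other hand, \eqref{steineq} gives
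\[
(\LL_\gamma\varphi_*)(\gamma r)=1-\gamma^2-(\gamma r-1)^2=2\gamma q(r).
\]
Therefore $\LL_1$ annihilates $w\mapsto\phi(s_0w)-\frac{\lambda}{2\gamma}\varphi_*(\gamma w)$, and this function is constant. That is the case excluded in (b).
\end{IEEEproof}

\section{Proof of Main Lemmas in Section \ref{sec:alg}}\label{sec:proofs}

\subsection{Proof of Lemma \ref{stein}}

\begin{IEEEproof}
Write $P_\rho f(w)=\E f(\rho w+sg)$ with $s=\sigma\sqrt{1-\rho^2}$. The quadratic part of $\psi$ contributes $\kappa(|w|^2-\sigma^2)/2$ to \eqref{transform}. The remainder is
\[
\varphi_0=\int_0^1(P_\rho\psi_0-\tau_0)\frac{d\rho}{\rho},\qquad\tau_0=\E\psi_0(\sigma|g|).
\]
Since $\psi_0$ is Lipschitz, $|P_\rho\psi_0(w)-\tau_0|\le C\rho(1+|w|)$. Moreover,
\[
\nabla P_\rho\psi_0(w)=\rho\,\E\nabla\psi_0(\rho w+sg),\qquad
\nabla^2P_\rho\psi_0(w)=\frac{d\,\rho^2}{s}\,\E\big[\nabla\psi_0(\rho w+sg)\,g^\top\big].
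\]
After division by $\rho$, all three have bounds that are integrable on $(0,1)$. So $\varphi_0$ is $C^2$, with bounded first and second derivatives. It is radial because $g$ is rotation invariant.

The operator $P_\rho$ is the Ornstein--Uhlenbeck semigroup at time $-\log\rho$. Thus $\LL_\sigma P_\rho\psi=-\rho\,\partial_\rho P_\rho\psi$. Integrating against $d\rho/\rho$ gives $\LL_\sigma\varphi=P_0\psi-P_1\psi=\tau-\psi$.

It remains to show that the Hessian is Lipschitz. Put $h=\psi_0-\tau_0$ and $c=d/\sigma^2$. In radial form, the equation for $\varphi_0$ is
\begin{equation}\label{ode}
\varphi_0''=cr\varphi_0'-ch-(d-1)\varphi_0'/r .
\end{equation}
Multiply by $r^{d-1}e^{-cr^2/2}$ and integrate, once from $0$ and once from $\infty$. This gives
\begin{align}
\varphi_0'(r)/r&=-c\int_0^1h(rt)\,t^{d-1}e^{cr^2(1-t^2)/2}\,dt,\label{near}\\
\varphi_0'(r)&=\int_0^\infty h(t)\,t^{d-2}r^{1-d}e^{-y}\,dy,\qquad t=\sqrt{r^2+2y/c}.\label{far}
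\end{align}
By \eqref{near}, the function $p(r)=\varphi_0'(r)/r$ is Lipschitz on $[0,1]$. It is Lipschitz on $[1,\infty)$ because $\varphi_0'$ and $\varphi_0''$ are bounded.

For $r\ge1$, the variable $t$ in \eqref{far} satisfies $r\le t\le Cr(1+y)$, $0\le\partial_rt\le1$ and $|h(t)|\le Ct$. So the $r$-derivative of the integrand is at most $C(1+y)e^{-y}/r$ in modulus. Hence $r\varphi_0''$ is bounded and $r\varphi_0'$ is Lipschitz. By \eqref{ode}, $\varphi_0''$ is Lipschitz. Finally,
\[
\nabla^2\varphi_0(w)=p(r)I+\big(\varphi_0''(r)-p(r)\big)\frac{ww^\top}{r^2},\qquad r=|w| .
\]
The factor $\varphi_0''-p$ is Lipschitz and vanishes at $0$, so this matrix is Lipschitz in $w$. It tends to zero at infinity, which gives $\Lambda\ge\kappa$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{explicit}}

\begin{IEEEproof}
Here $h(t)=-2(t-\gamma^2)$ and $c=d/\gamma^2$. Rescaling \eqref{far} gives $\varphi_*'(r)=r-2\chi(r/\gamma)$, with
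\[
\chi(s)=\int_0^\infty(t-\gamma)\,t^{d-2}s^{1-d}e^{-y}\,dy,\qquad t=\sqrt{s^2+2y/d}.
\]
For $d=1$ we have $\gamma\int_0^\infty t^{-1}e^{-y}dy=\erfcx(s/\sqrt2)$. For $d=2$, integration by parts gives $\int_0^\infty te^{-y}dy=s+\gamma\erfcx(s)$. These are the stated formulas.

Since $\erfcx(s)=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2-2st}dt$, the function $1-\chi(s)$ equals
\[
\frac2{\sqrt\pi}\int_0^\infty e^{-t^2-\sqrt2st}\,dt\quad(d=1),\qquad
\int_0^\infty e^{-t^2}\int_0^{2t}e^{-sy}\,dy\,dt\quad(d=2).
\]
In both cases $\chi(0)=0$, $\chi'(0)=\gamma$, $\chi(\infty)=1$ and $\chi'>0>\chi''$. With $s=r/\gamma$ we have
\[
\varphi_*''(r)=1-\frac{2\chi'(s)}{\gamma},\qquad\frac{\varphi_*'(r)}{r}=1-\frac{2\chi(s)}{\gamma s}.
\]
Both lie in $[-1,1]$ and equal $-1$ at $r=0$. By strict concavity of $\chi$, the first exceeds the second for $r>0$. So the second increases strictly from $-1$ to $1$. The remaining claims follow.
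\end{IEEEproof}

\subsection{Proof of Lemma \ref{curvature}}

\begin{IEEEproof}
Given $\vz$, choose orthonormal vectors $\vx,\vy,\vy'$ such that $\vz=a\vx+s\vy$ with $a\in\HH$ and $s\ge0$. Define
\[
G_A(a,s)=F_*(a\vx+s\vy),\qquad G(a,s)=\E\,|g_1|^2\varphi_*(a+sg_2/g_1),\qquad (a,s)\in\HH\times\R .
\]

\emph{Step 1: convergence.} We claim that $G_A\to G$ in $C^2$ on compact sets, along any sequence of matrices and orthonormal triples with $\|A\|=1$ and $\beta_A\to\beta_0$. The dimensions may vary along the sequence.

Let $\nu_A$ be the measure of Lemma~\ref{rigid}. Then $G_A$ is the $\nu_A$-integral of $|u_1|^2\varphi_*(a+su_2/u_1)$, which is read as $s^2|u_2|^2/2$ when $u_1=0$. Since $\Lambda=1$, this integrand and its first two derivatives in $(a,s)$ are bounded for unit $u$ and bounded $(a,s)$. They are jointly continuous off the closed set $\{u_1=0\}$, which is null for the limit measure. The claim follows from Lemma~\ref{rigid}.

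\emph{Step 2: part (b).} The gradient of $G_A$ vanishes at the global minimizer $(r_*,0)$. For a real direction $(a',s')$,
\[
\nabla^2G(r_*,0)[(a',s'),(a',s')]=\varphi_*''(r_*)\,\E|g_1|^2\big(a'+s'\,\mathrm{Re}(g_2/g_1)\big)^2
=\varphi_*''(r_*)\big(a'^2+s'^2/d\big).
\]
Choose $c_0>0$ so that the restriction of $G$ to $\R^2$ has Hessian at least $2c_0I$ within distance $c_0$ of $(r_*,0)$. By Step 1, the restriction of $G_A$ has Hessian at least $c_0I$ there, once $\beta_1$ is close enough to $\beta_0$. Under the hypothesis of (b), the coordinate $a$ is real. Integrating along the segment from $r_*\vx$ to $\vz$ proves (b).

\emph{Step 3: part (a).} At a critical point,
\[
0=\langle\nabla F_*(\vz),\vz\rangle\ge\|A\vz\|^2-2\|A\vz\|\|\vb\| ,
\]
so $\|\vz\|\le2\beta_A$. Suppose that (a) fails for every $\beta_1>\beta_0$. By Step 1 and compactness, $G$ then has a second-order critical point $(a,s)$ with $s\ge0$ and $(|a|,s)\ne(r_*,0)$.

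If $s=0$, then $a$ is second-order critical for $G(\cdot,0)=\varphi_*$. Lemma~\ref{explicit} forces $|a|=r_*$, a contradiction.

Suppose that $s>0$. Under the weight $|g_1|^2$, the ratio $g_2/g_1$ has density proportional to $(1+|w|^2)^{-(d+1)}$. Hence
\[
G(a,s)=C\int_\HH\varphi_*(w)\,\frac{s^{d+2}}{(s^2+|w-a|^2)^{d+1}}\,dw .
\]
Differentiating the kernel shows that
\[
\Delta_aG+\partial_s^2G=\frac{d+1}{s}\,\partial_sG .
\]
At our critical point the Hessian therefore has trace zero. It is positive semidefinite, so it vanishes. Now put $r=|a+sg_2/g_1|$ and $J(t)=G(ta,ts)$. We obtain
\[
0=J''(1)-J'(1)=\E\,|g_1|^2\big(r^2\varphi_*''(r)-r\varphi_*'(r)\big).
\]
The right side is positive by Lemma~\ref{explicit}. This contradiction proves (a).
\end{IEEEproof}

\appendix[Auxiliary Lemmas]

The first lemma says that a nearly minimal condition number forces every three-dimensional section of $A$ to look Gaussian. It is the equality case of the averaging argument in \cite{XXX}. Let $\mathbb P$ be the projective space of $\HH^3$, with points represented by unit vectors $u$. Let $\nu_0$ be its invariant measure of total mass $3$. If $\Theta(cu)=|c|^2\Theta(u)$ for all $c\in\HH$, then $\int\Theta\,d\nu_0=\E\Theta(g_1,g_2,g_3)$.

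\begin{lemma}\label{rigid}
Let $\|A\|=1$, and let $\vx,\vy,\vy'$ be orthonormal. For each $j$, place the squared norm of $(\va_j^*\vx,\va_j^*\vy,\va_j^*\vy')$ as a mass at the direction of this vector. Call the resulting measure $\nu_A$. Along any sequence with $\beta_A\to\beta_0$, the measures $\nu_A$ converge weakly to $\nu_0$.
\end{lemma}

\begin{IEEEproof}
The total masses are at most $3$, so it suffices to identify each subsequential limit $\nu$. For all orthonormal $p,p'\in\HH^3$, such a limit satisfies
\[
\int|p^*u|^2d\nu\le1,\qquad\int\big(|p^*u|-|p'^*u|\big)^2d\nu\ge2(1-\gamma^2).
\]
The average of the second integral over all orthonormal pairs is $2(1-\gamma^2)\nu(\mathbb P)/3$. Hence $\nu(\mathbb P)=3$, and by continuity both inequalities are equalities for every pair. It follows that $\nu-\nu_0$ annihilates every rotation of $K(u)=|u_1||u_2|$.

It remains to show that these rotations span a dense subspace of $C(\mathbb P)$. Let $\mathcal H_l$ be the space of spherical harmonics of degree $2l$ over $\R$, or of bidegree $(l,l)$ over $\C$. These spaces are irreducible and pairwise inequivalent, and their sum is dense. So it is enough to show that $K$ is not orthogonal to any $\mathcal H_l$.

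Put $R^2=|u_1|^2+|u_3|^2$. Over $\R$, the space $\mathcal H_l$ contains $\mathrm{Re}\,(u_1+iu_3)^{2l}$. Over $\C$, it contains $R^{2l}P_l(2|u_1|^2/R^2-1)$, where $P_l$ is the Legendre polynomial. The direction of $(u_1,u_3)$ is independent of $(R,|u_2|)$. The inner products of these functions with $K$ are therefore positive multiples of
\[
\int_0^\pi|\cos\theta|\cos(2l\theta)\,d\theta=\frac{2(-1)^{l+1}}{4l^2-1}
\qquad\text{and}\qquad
\int_0^1\sqrt t\,P_l(2t-1)\,dt=\frac{\Gamma(3/2)^2}{\Gamma(l+5/2)\Gamma(3/2-l)},
\]
respectively. Neither vanishes for any $l\ge0$.
\end{IEEEproof}

\begin{lemma}\label{pair}
Let $p,p'\in\HH^2$ be orthonormal, and put $X=p_1+p_2g$ and $Y=p_1'+p_2'g$. Then $\E|X||Y|\le\gamma$. Equality holds exactly when $p$ and $p'$ are the coordinate vectors, up to order and phases.
\end{lemma}

\begin{IEEEproof}
We may exchange $X$ and $Y$, and multiply $X$, $Y$ and $g$ by unimodular constants. So we may assume that
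\[
X=\frac{1-tg}{\sqrt{1+t^2}},\qquad Y=\frac{t+g}{\sqrt{1+t^2}},\qquad0\le t\le1 .
\]
Equality holds at $t=0$. Let $t>0$ and put $j(t)=\E|t+g|$. We first show that
\begin{equation}\label{jbound}
\gamma(t-t^3/4)\le j'(t)\le\gamma t,\qquad\text{and hence}\qquad j(t)\le\gamma(1+t^2/2).
\end{equation}
Over $\R$, we have $j_\R'(t)=\gamma\int_0^te^{-s^2/2}ds$, which lies between $\gamma(t-t^3/6)$ and $\gamma t$ for all $t\geq0$. Over $\C$, use the identity $|w|=\frac\pi2\E_\theta|\mathrm{Re}(e^{i\theta}w)|$ for a uniform angle $\theta$. It gives
\[
j_\C(t)=\frac{\pi}{2\sqrt2}\,\E_\theta\,j_\R\big(\sqrt2\,t|\cos\theta|\big).
\]
The real bounds, together with $\E\cos^2\theta=1/2$ and $\E\cos^4\theta=3/8$, now yield \eqref{jbound}.

Gaussian integration by parts gives
\[
\E\big[\mathrm{Re}(g)\,|t+g|\big]=j'/d,\qquad\E\big[(|g|^2-1)|t+g|\big]=(j-tj')/d .
\]
Therefore
\[
\sqrt{1+t^2}\;\E|X|^2|Y|=j-\frac{(2t+t^3)j'-t^2j}{d(1+t^2)} .
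\]
By \eqref{jbound}, the numerator on the right is at least $\gamma t^2(1-t^4/4)\ge3\gamma t^2/4$. Apply Cauchy--Schwarz, and use $d\le2$ and $(1+t^2/2)/(1+t^2)\ge3/4$:
\[
(\E|X||Y|)^2\le\E|Y|\cdot\E|X|^2|Y|
\le\gamma^2\,\frac{1+t^2/2}{1+t^2}\Big(1+\frac{t^2}2-\frac{3t^2}{8(1+t^2)}\Big)
\le\gamma^2\,\frac{1+t^2+t^4/4-9t^2/32}{1+t^2}<\gamma^2 .
\]
\end{IEEEproof}

\end{document}
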